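# Restoring absolute convergence in countably infinite linear programs: the limits of linear reformulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghate's natural dual of a countably infinite linear program rests on the absolute convergence of the double series $\sum a_{ij}x_jy_i$. This hypothesis can fail for one formulation of a program and hold for another. We determine when auxiliary variables and equations can restore it, for all $\ell_2$ data at once, when the constraint matrix is bounded on $\ell_2$. We assume that the auxiliary variables and prices depend linearly on the original ones, or that the sequence spaces are $p$-convex lattices with $p>1$.

Under either assumption, the hypothesis can be restored exactly when the matrix satisfies a commutator estimate from the theory of twisted Hilbert spaces. For $n\times n$ matrices of norm one, linear reformulation lowers the worst-case double sum from $\sqrt n$ to order $\log n$, and no further. We construct an orthogonal program whose strong duality, for almost all data, cannot be certified by any pair of Ghate's spaces in any fixed nonsingular linear reformulation. We also find the sharp rate at which long lags must decay in planning problems. Without either assumption, we show that a bounded double sum for the Walsh–Hadamard matrix requires $n^{1+\Omega(1)}$ rows or columns.

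## 1 Introduction

A countably infinite linear program (CILP) has countably many variables and constraints. Its dual is most useful when it is written with the ordinary transpose, so that each constraint has a price. Martin et al. [14] showed that interior point conditions conflict with this requirement. Romeijn et al. [18] and Romeijn and Smith [17] obtained such duals for staircase matrices under transversality conditions.

Ghate [9] removed the staircase assumption. He chose primal and dual spaces on which the objective and constraint series converge and $\sum_{i,j}|a_{ij}x_jy_i|<\infty$. Weak duality and complementary slackness follow by interchanging sums, and his strong duality theorem builds on them. We study how far this absolute convergence hypothesis, his H5, can be made to reach.

### 1.1 Challenges in satisfying absolute convergence

Suppose the constraint matrix $T$ is bounded on $\ell_2$. The interchange of sums is then valid on $\ell_2\times\ell_2$, and weak duality is classical [3]. But H5 holds there only if the matrix $|T|$ of absolute values is also bounded.

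The difference is one of robustness. H5 survives bounded relative changes in the coefficients. If it fails at $(x,y)$, multiplying each $t_{ij}$ by $1+\delta\operatorname{sign}(t_{ij}x_jy_i)$ makes the iterated series diverge, however small $\delta>0$ is.

A modeler who meets this failure can change the sequence spaces. The modeler can also change the matrix, by introducing stocks, partial sums, or the intermediate vectors of a factorization. This can shrink the double sum greatly. A convincing limitation of H5 must therefore allow such reformulations.

### 1.2 Limitations of known criteria and lower bounds

The matrices for which $|T|$ is bounded are those that act boundedly on $\ell_2(E)$ for every Banach space $E$. Pisier [15] reviews this fact and characterizes the interpolation spaces between these matrices and all bounded ones. Those results concern the matrix as written.

Ailon [1, 2] used matrix entropy to bound the number of gates in well-conditioned Fourier circuits. His argument is the closest predecessor of our lower bound. It counts gates that act on two coordinates at a time, whereas a reformulation may have dense rows, cyclic dependencies, and arbitrary conditioning.

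Our tools come from twisted Hilbert spaces. We use the logarithmic map of Kalton and Peck [12], the doubling argument of Enflo, Lindenstrauss and Pisier [7], and Gaussian rotation as in Kwapień [13]. Commutators with such maps were studied by Rochberg and Weiss [16]. Cabello Sánchez and García [5] study a different, basis-free class of operators associated with all twisted Hilbert spaces. We know of no earlier work that connects these spaces with reformulation.

### 1.3 Our contributions

We define a norm $\tau(T)$ between $\|T\|$ and $\||T|\|$. We prove that H5 can be restored, with linear dependence or on $p$-convex lattices with $p>1$, if and only if $\tau(T)<\infty$ (Theorem 3.2). In that case two layers of defining equations suffice.

We then show that the largest value of $\tau$ on $n\times n$ contractions has order $\log n$ (Theorem 4.1). For finite reformulations with no linearity or convexity assumption, we prove a lower bound on size (Theorem 4.2). We do not know whether that bound is sharp.

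Two applications follow. Section 5 gives an orthogonal CILP that, for almost all data, defeats every choice of spaces in any fixed nonsingular linear reformulation. Section 6 considers matrices within distance $\beta(r)$ of bandwidth $r$. H5 holds as written for all of them exactly when $\sum\beta(r)/\sqrt r<\infty$. Linear reformulation extends this exactly to $\sum\beta(r)/r<\infty$.

## 2 Problem formulation, lifts, and twists

Let $\Lambda$ be $\mathbb N$ or $\{1,\dots,n\}$, and let $T=(t_{ij})$ be bounded on $\ell_2=\ell_2(\Lambda)$. Unmarked norms are Euclidean or operator norms, and $\log$ is the natural logarithm. For $b,c\in\ell_2$, consider

$$(P)\quad \inf\{\langle c,x\rangle: Tx=b,\ x\ge0\},\qquad (D)\quad\sup\{\langle b,y\rangle:T^\top y\le c\}.$$

Let $A=(a_{ij})$ have countable, enumerated sets of rows $I\supseteq\Lambda$ and columns $J\supseteq\Lambda$. Write $z^0$ for the extension of $z\in\mathbb R^\Lambda$ by zeros. Given subspaces $X\subseteq\mathbb R^J$ and $Y\subseteq\mathbb R^I$, define

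$$(P_A)\quad\inf\Big\{\sum_{j\in\Lambda}c_ju_j:\ Au=b^0,\ u|_\Lambda\ge0,\ u\in X\Big\},$$

$$(D_A)\quad\sup\Big\{\sum_{i\in\Lambda}b_iv_i:\ (A^\top v)_j\le c_j\ (j\in\Lambda),\ (A^\top v)_j=0\ (j\notin\Lambda),\ v\in Y\Big\}.$$

The hypotheses of [9] require the following for all $u\in X$ and $v\in Y$.

- **H1, H3.** Both objective series converge.
- **H2.** The series in $Au$ converge. As in [9], those in $A^\top v$ converge as well.
- **H4, H5.** $S_A(u,v):=\sum_{i,j}|a_{ij}u_jv_i|<\infty$.

We allow any such spaces, as the examples in [9] do. The auxiliary variables are left free. Splitting them into positive and negative parts preserves $S_A$, and no splitting decreases it.

A *primal lift* of $x\in\ell_2$ is a sequence $u$, and a *dual lift* of $y\in\ell_2$ is a sequence $v$, such that

$$u|_\Lambda=x,\quad Au=(Tx)^0;\qquad v|_\Lambda=y,\quad A^\top v=(T^\top y)^0. \tag{1}$$

We call $A$ a *reformulation* of $T$ if all $x,y\in\ell_2$ have lifts. It is *admissible* with $X,Y$ if H1–H5 hold and the lifts can be found in $X$ and $Y$. Thus one reformulation serves all $b$ and $c$. For a choice of lifts $u(x),v(y)$, put

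$$K=\sup\{S_A(u(x),v(y)):\|x\|=\|y\|=1\}.$$

For $A=T$ we have $K=\||T|\|$. We consider two conditions.

**R1.** The lifts can be chosen *linear*: $u_j(x)=\langle\xi_j,x\rangle$ and $v_i(y)=\langle\eta_i,y\rangle$, with $\xi_j,\eta_i\in\ell_2$.

**R2.** $X$ and $Y$ are $p$-convex Banach sequence lattices for some $p\in(1,2]$.

In such a lattice, $|u'|\le|u|$ with $u\in X$ implies $u'\in X$ and $\|u'\|_X\le\|u\|_X$. Moreover, $\|(\sum_k|u^k|^p)^{1/p}\|_X\le C(\sum_k\|u^k\|_X^p)^{1/p}$ for all finite families. Finite products of weighted $\ell_q$ spaces with $1<q\le\infty$ qualify. R2 allows redundant variables and constraints.

A reformulation is *explicit* if its equations are

$$z=Lx,\qquad r=Bx+Ez,\qquad Dx+Cz+Mr=b, \tag{2}$$

where $L,B,E,C,M$ have finitely many nonzeros in each row and column. Its lifts are unique and linear.

**Example 2.1.** For $n$ a power of two, let $H_n$ be the Walsh–Hadamard matrix. It is orthogonal with entries $\pm n^{-1/2}$, so as written it has $K=\sqrt n$. It is also a product of $\log_2n$ orthogonal matrices with two entries $\pm2^{-1/2}$ in each row and column. Introducing the intermediate vectors as variables gives linear lifts with $K\le(1+\sqrt2)\log_2n$.

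**Example 2.2.** A lower bound must restrict reformulations in some way. Replace $H_nx=b$ by $z=b$ and the equations $\langle H_n^\top\theta,x\rangle=\langle\theta,z\rangle$, where $\theta$ ranges over a $\frac12$-net of the unit sphere. Each unit vector $y$ equals $\sum\lambda_\theta\theta$ with $\sum|\lambda_\theta|\le2$. The prices $\lambda_\theta$ give $K\le5$. They are nonlinear in $y$, and there are exponentially many rows.

A *twist* on $\mathbb R^d$ is a pair of arbitrary maps $F,G:\mathbb R^d\to\mathbb R^d$ such that

$$\omega(p,q):=\langle F(p),q\rangle-\langle p,G(q)\rangle\quad\text{satisfies}\quad|\omega(p,q)|\le\|p\|\|q\|. \tag{3}$$

An *array* $\mathbf x=(\mathbf x_j)_{j\in\Lambda}$ is a finitely supported family in $\mathbb R^d$, with $\|\mathbf x\|^2=\sum\|\mathbf x_j\|^2$. Put

$$\Gamma_T(\mathbf x,\mathbf y)=\sum_{i,j}t_{ij}\,\omega(\mathbf x_j,\mathbf y_i).$$

Let $\tau(T)\in[0,\infty]$ be the least constant such that $|\Gamma_T(\mathbf x,\mathbf y)|\le\tau(T)\|\mathbf x\|\|\mathbf y\|$ for all $d$, all twists and all arrays. Then $\tau$ is homogeneous and subadditive, and it does not increase on passing to a principal submatrix. The twist $(\mathrm{id},0)$ and (3) give $\|T\|\le\tau(T)\le\||T|\|$.

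All our lower bounds on reformulations come from the next lemma.

**Lemma 2.3.** Let $A$ be a reformulation of $T$, and let $\mathbf x,\mathbf y$ be arrays. Suppose that the families $(\mathbf u_j)_{j\in J}$ and $(\mathbf v_i)_{i\in I}$ in $\mathbb R^d$ are primal and dual lifts of $\mathbf x$ and $\mathbf y$ in each of the $d$ coordinates. Then, for every twist,

$$|\Gamma_T(\mathbf x,\mathbf y)|\le\sum_{i,j}|a_{ij}|\,\|\mathbf u_j\|\|\mathbf v_i\|.$$

*Proof.* Assume that the right side is finite. Testing (3) on basis vectors shows that $\|F(p)\|\le C\|p\|$ and $\|G(q)\|\le C\|q\|$ for some $C$. Hence the two double series below converge absolutely. Sum the first over $i$ and the second over $j$. By (1),

$$\sum_{i,j}a_{ij}\langle F(\mathbf u_j),\mathbf v_i\rangle=\sum_{i,j\in\Lambda}t_{ij}\langle F(\mathbf x_j),\mathbf y_i\rangle,$$

$$\sum_{i,j}a_{ij}\langle\mathbf u_j,G(\mathbf v_i)\rangle=\sum_{i,j\in\Lambda}t_{ij}\langle\mathbf x_j,G(\mathbf y_i)\rangle.$$

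Subtracting gives $\Gamma_T(\mathbf x,\mathbf y)=\sum a_{ij}\omega(\mathbf u_j,\mathbf v_i)$. Now apply (3). ∎

## 3 An exact criterion

We first show that twists are the only obstruction for finite matrices. We use Fan's minimax theorem [8]: if $f(a,w)$ is convex in $a$ on a convex set, and concave and continuous in $w$ on a compact convex set, then $\inf_a\max_wf=\max_w\inf_af$.

**Lemma 3.1.** For every $n\times n$ matrix $T$ and every $\varepsilon>0$, some finite explicit reformulation has $K\le\tau(T)+\varepsilon$.

*Proof.* Index rows and columns by the nonzero vectors of $\mathbb R^n$, and identify $j\in\Lambda$ with $e_j$. Let $\mathcal N$ be the space of finitely supported matrices $a=(a_{\eta\xi})$ with

$$\sum_\eta a_{\eta\xi}\,\eta=0\ \text{ for all }\xi,\qquad\sum_\xi a_{\eta\xi}\,\xi=0\ \text{ for all }\eta. \tag{4}$$

After its unused auxiliary rows and columns are discarded, every $a\in T+\mathcal N$ is a finite reformulation. Its lifts are $u_\xi=\langle\xi,x\rangle$ and $v_\eta=\langle\eta,y\rangle$. For positive semidefinite $P,Q$, let

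$$f(a;P,Q)=\sum_{\eta,\xi}|a_{\eta\xi}|\,\langle P\xi,\xi\rangle^{1/2}\langle Q\eta,\eta\rangle^{1/2}.$$

Fix positive definite $P,Q$, so that $f$ is a norm in $a$. By the Hahn–Banach theorem, some linear functional $\varphi$ vanishes on $\mathcal N$, satisfies $|\varphi|\le f$, and has $\varphi(T)=\inf_{T+\mathcal N}f$.

Since $\mathcal N$ is the kernel of the linear map in (4), $\varphi$ factors through that map. Thus there are vectors $F_0(\xi),G_0(\eta)\in\mathbb R^n$ with

$$\varphi(a)=\sum a_{\eta\xi}\big(\langle F_0(\xi),\eta\rangle-\langle\xi,G_0(\eta)\rangle\big).$$

Define $F(P^{1/2}\xi)=Q^{-1/2}F_0(\xi)$, $G(Q^{1/2}\eta)=P^{-1/2}G_0(\eta)$, and $F(0)=G(0)=0$. Applying $|\varphi|\le f$ to matrices with one nonzero entry shows that $(F,G)$ is a twist. Also, $\varphi(T)=\Gamma_T(\mathbf x,\mathbf y)$ for $\mathbf x_j=P^{1/2}e_j$ and $\mathbf y_i=Q^{1/2}e_i$. Therefore

$$\inf_{a\in T+\mathcal N}f(a;P,Q)\le\tau(T)(\operatorname{tr}P\operatorname{tr}Q)^{1/2}.$$

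This extends to semidefinite $P,Q$, because $f$ increases when a multiple of the identity is added to them.

The function $f$ is convex in $a$. It is jointly concave in $(P,Q)$, being a sum of geometric means. Fan's theorem gives one $a$ with $f(a;P,Q)\le\tau(T)+\varepsilon$ whenever $\operatorname{tr}P=\operatorname{tr}Q=1$. Taking $P=xx^\top$ and $Q=yy^\top$ shows that $K\le\tau(T)+\varepsilon$ for this $a$.

It remains to make $a$ explicit, which we do by a step resembling iterative refinement. Write $a=\begin{pmatrix}D&C\\B&E\end{pmatrix}$, with lifts $(x,Lx)$ and $(y,M^\top y)$. By (1),

$$D+CL=D+MB=T,\qquad B+EL=0,\qquad C+ME=0.$$

The matrix of (2) is

$$\begin{pmatrix}D&C&M\\L&-\mathrm{Id}&0\\B&E&-\mathrm{Id}\end{pmatrix}.$$

The preceding identities show that its lifts are $(x,Lx,0)$ and $(y,0,M^\top y)$. Each new entry meets a zero variable or a zero price, so $K$ is unchanged. ∎

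**Theorem 3.2. Exact Criterion:** For $T$ bounded on $\ell_2$, the following statements are equivalent.

1. $\tau(T)<\infty$.
2. $T$ has an admissible explicit reformulation.
3. $T$ has an admissible reformulation that satisfies R1 (with the lifts in $X$ and $Y$) or R2.

Moreover, linear lifts always have $K\ge(2/\pi)\tau(T)$. For each $\varepsilon>0$, some explicit reformulation has $K\le3\tau(T)+\varepsilon$.

*Proof.* Suppose the first statement holds. By Lemma 3.1 we may assume that $\Lambda=\mathbb N$. The rows and columns of $T$ are square summable. So we can choose $0=n_0<n_1<\cdots$ such that

$$\sum\{t_{ij}^2:\min(i,j)\le n_k,\ \max(i,j)>n_{k+1}\}\le2^{-k}\varepsilon^2,\qquad k\ge1.$$

Let $\Lambda_k=\{n_{k-1}+1,\dots,n_k\}$, and let $T[\cdot]$ denote a principal submatrix padded with zeros. Then

$$T=\sum_{k\ge1}T[\Lambda_k\cup\Lambda_{k+1}]-\sum_{k\ge2}T[\Lambda_k]+R,\qquad\sum_{i,j}R_{ij}^2\le\varepsilon^2. \tag{5}$$

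Apply Lemma 3.1 to each finite summand, with separate auxiliary variables. Add their contributions to the original rows, and add $R$ to $D$. The result is explicit.

Each index belongs to at most three of the finite summands. The Cauchy–Schwarz inequality therefore gives $K\le3(\tau(T)+\varepsilon)+\varepsilon$. Take $X$ and $Y$ to be the spaces of lifts. Then H1–H5 hold. This proves the second statement and, after rescaling $\varepsilon$, the upper bound.

The second statement implies the third, because explicit reformulations satisfy R1.

For the remaining implication, fix a twist and arrays $\mathbf x,\mathbf y$. Define $\Xi,\Upsilon:\ell_2\to\mathbb R^d$ by $\Xi e_j=\mathbf x_j$ and $\Upsilon e_i=\mathbf y_i$.

Suppose the lifts are linear. Apply Lemma 2.3 to $\mathbf u_j=\Xi\xi_j$ and $\mathbf v_i=\Upsilon\eta_i$. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$. Since $\mathbb E|\langle p,g\rangle|=\sqrt{2/\pi}\,\|p\|$,

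$$|\Gamma_T(\mathbf x,\mathbf y)|\le\frac\pi2\,\mathbb E\,S_A\big(u(\Xi^\top g),v(\Upsilon^\top g')\big)\le\frac\pi2K\|\mathbf x\|\|\mathbf y\|.$$

Thus $K\ge(2/\pi)\tau(T)$. Under H5, the finite sums $\sum\pm a_{ij}u_j(x)v_i(y)$ form a pointwise bounded family of continuous bilinear forms. The uniform boundedness principle gives $K<\infty$, and so $\tau(T)<\infty$.

Suppose instead that R2 holds. Below, constants do not depend on $d$, the twist or the arrays. Coordinates are continuous on $X$ and $Y$. By uniform boundedness, the row and column series are continuous too, and $S_A(u,v)\le C_1\|u\|_X\|v\|_Y$.

The primal lifts in $X$ therefore form a Banach space under the norm $\|u\|_X+\|u|_\Lambda\|$. By the open mapping theorem, each $x$ has a lift with $\|u\|_X\le C_2\|x\|$.

Let $s$ be uniform on $\{-1,1\}^d$, and choose such a lift $u^s$ of $\Xi^\top s$. Put $\mathbf u_j=\mathbb E[u^s_j\,s]$. Its $k$th coordinates form the sequence $\mathbb E[s_ku^s]$, which lifts $\Xi^\top e_k$, as Lemma 2.3 requires. The inequalities of Hölder and Khintchine give

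$$\|\mathbf u_j\|=\sup_{\|\theta\|=1}\mathbb E[u^s_j\langle\theta,s\rangle]\le C_p(\mathbb E|u^s_j|^p)^{1/p}.$$

This is where $p>1$ is used. By $p$-convexity and $p\le2$,

$$\big\|(\|\mathbf u_j\|)_j\big\|_X\le C_3(\mathbb E\|\Xi^\top s\|^p)^{1/p}\le C_3\|\mathbf x\|.$$

Construct $\mathbf v_i$ in the same way. Lemma 2.3 gives $|\Gamma_T(\mathbf x,\mathbf y)|\le C_4\|\mathbf x\|\|\mathbf y\|$, so $\tau(T)<\infty$. ∎

## 4 Logarithmic bounds and the size of reformulations

The Kalton–Peck map [12] is $F(p)_k=p_k\log(|p_k|/\|p\|)$, with value zero when $p_k=0$. With $G=F$ it gives

$$\omega(p,q)=\sum_{k:\,p_kq_k\ne0}p_kq_k\log\frac{|p_k|\,\|q\|}{|q_k|\,\|p\|}.$$

This is a twist, because $\omega$ is homogeneous in each argument and $st|\log(s/t)|\le(s^2+t^2)/2$ for $s,t>0$. Directly from the formula,

$$\omega(e_j,q)=q_j\log\frac{\|q\|}{|q_j|},\qquad\omega(p\otimes z,q\otimes z)=\|z\|^2\omega(p,q). \tag{6}$$

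In particular, if $h_i$ is the $i$th row of $H_n$, then

$$\sum_{i,j}(H_n)_{ij}\,\omega(e_j,h_i)=\frac n2\log n. \tag{7}$$

**Theorem 4.1. Logarithmic Bounds:** Every $n\times n$ matrix satisfies

$$\tau(T)\le5(1+\lceil\log_2n\rceil)\|T\|,$$

while $\tau(H_n)\ge\frac12\log n$. Thus every contraction has an explicit reformulation with $K=O(\log n)$. Every reformulation of $H_n$ with linear lifts, of any size, has $K\ge(\log n)/\pi$.

*Proof.* The lower bounds follow from (7) and Theorem 3.2. For the upper bound, we may assume that $T$ is orthogonal, since contractions are convex combinations of orthogonal matrices.

Fix a twist. For each $p$, consider the vectors $f$ with $|\langle f,q\rangle-\langle p,G(q)\rangle|\le\|p\|\|q\|$ for all $q$. They form a closed convex set containing $F(p)$. Let $\tilde F(p)$ be its element of least norm. These sets have a closed graph, so $\|\tilde F\|$ is lower semicontinuous. Hence $\tilde F$ has a Borel graph and is Borel.

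Pairing with a unit vector $q$ and cancelling $G(q)$ shows that

$$\sum_k\lambda_kp_k=0\quad\Longrightarrow\quad\Big\|\sum_k\lambda_kf_k\Big\|\le\sum_k|\lambda_k|\|p_k\|, \tag{8}$$

whenever each $f_k$ is $F(p_k)$ or $\tilde F(p_k)$.

Let $g_1,\dots,g_n$ be independent standard Gaussian variables. For an array $\mathbf x$ and a set $V\subseteq\Lambda$, put

$$s_V=\sum_{j\in V}g_j\mathbf x_j,\qquad\sigma_V^2=\sum_{j\in V}\|\mathbf x_j\|^2,\qquad W_j^V=\mathbb E[g_j\tilde F(s_V)]\quad(j\in V).$$

Split $V$ into $V_0$ and $V_1$, and let $\zeta=\tilde F(s_V)-\tilde F(s_{V_0})-\tilde F(s_{V_1})$. By (8), $(\mathbb E\|\zeta\|^2)^{1/2}\le(1+\sqrt2)\sigma_V$. By independence, $\mathbb E[g_j\zeta]=W_j^V-W_j^{V_l}$ for $j\in V_l$. Bessel's inequality now gives

$$\sum_{l=0,1}\sum_{j\in V_l}\|W_j^V-W_j^{V_l}\|^2\le(1+\sqrt2)^2\sigma_V^2.$$

Starting from $\Lambda$, we reach singletons in $\lceil\log_2n\rceil$ rounds of halving. Each round changes the array of $W_j$'s by at most $(1+\sqrt2)\|\mathbf x\|$. At a singleton, (8) gives

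$$\|W_j^{\{j\}}-F(\mathbf x_j)\|=\big\|\mathbb E\big[g_j\big(\tilde F(g_j\mathbf x_j)-g_jF(\mathbf x_j)\big)\big]\big\|\le2\|\mathbf x_j\|.$$

Write $W(\mathbf x)=(W_j^\Lambda)_j$ and $F(\mathbf x)=(F(\mathbf x_j))_j$. We have shown that

$$\|W(\mathbf x)-F(\mathbf x)\|\le\gamma\|\mathbf x\|,\qquad\gamma=2+(1+\sqrt2)\lceil\log_2n\rceil.$$

Rotation invariance of the Gaussian law gives $W(T\mathbf x)=TW(\mathbf x)$. Hence $\|TF(\mathbf x)-F(T\mathbf x)\|\le2\gamma\|\mathbf x\|$. Finally,

$$\Gamma_T(\mathbf x,\mathbf y)=\langle TF(\mathbf x)-F(T\mathbf x),\mathbf y\rangle+\sum_i\omega\big((T\mathbf x)_i,\mathbf y_i\big).$$

So $\tau(T)\le2\gamma+1\le5(1+\lceil\log_2n\rceil)$. Lemma 3.1 supplies the reformulation. ∎

This theorem has a numerical interpretation. Suppose $A$ is finite and its auxiliary block is invertible. Then $T$ is its Schur complement, and the derivative of $\langle Tx,y\rangle$ with respect to $a_{ij}$ is $u_jv_i$. So $K$ is the first-order sensitivity of $T$ to relative errors in the coefficients. Fast transforms are known to have sensitivity $O(\log n)$ [10, Chapter 24]. No such system for $H_n$, however large or dense, improves on this order.

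We next drop linearity and show that the escape in Example 2.2 has a cost. We use the following volume bound [6]. Suppose $z_1,\dots,z_N$ lie in the unit ball of $\mathbb R^k$, where $k\le N$, and $\operatorname{conv}\{\pm z_j\}$ contains a ball of radius $\rho$. Then $\rho\le C\sqrt{\log(1+N/k)/k}$.

**Theorem 4.2. Size Bound:** There is an absolute constant $c_0>0$ such that every reformulation of $H_n$ with $N_r$ rows and $N_c$ columns, and every choice of lifts, satisfies

$$K\ge\frac{c_0\log n}{\sqrt{\log(1+N_r/n)\,\log(1+N_c/n)}}.$$

If the primal lifts are linear, the factor containing $N_c$ can be omitted.

*Proof.* Assume that $K<\infty$, and delete the columns on which all chosen primal lifts vanish. Put $\psi(N)=\sqrt{n\log(1+N/n)}$. We claim that if $w\ge0$ and $\sum_jw_j|u_j(x)|\le1$ for all unit $x$, then

$$\inf\sum_jw_j\|\xi_j\|\le C\psi(N_c), \tag{9}$$

where the infimum is over all linear primal lifts.

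Let $\mathcal L$ be the space of all primal lifts, and let $\Pi:\mathcal L\to\mathbb R^n$ be restriction to $\Lambda$. A linear lift is a right inverse $R$ of $\Pi$, with rows $\xi_j$. The sum in (9) is the maximum of $\operatorname{tr}(ZR)$ over matrices $Z$ with columns $w_jz_j$, where $\|z_j\|\le1$. By Fan's theorem, the infimum equals $\inf_R\operatorname{tr}(ZR)$ for one such $Z$.

We may add to $R$ any linear map into $\ker\Pi$. Since the infimum is finite, $Z$ vanishes on $\ker\Pi$. Thus $Z=\bar Z\Pi$ on $\mathcal L$ for an $n\times n$ matrix $\bar Z$, and the infimum is $\operatorname{tr}\bar Z$.

For unit $x$ we have $\bar Zx=Zu(x)\in\operatorname{conv}\{\pm z_j\}$. Project onto the first $k$ left singular directions of $\bar Z$. The volume bound shows that its $k$th singular value is at most $C\sqrt{\log(1+N_c/k)/k}$. Sum over $k\le n$, using $\log(1+N_c/k)\le\log(1+N_c/n)+\log(n/k)$. This proves (9).

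Now let $\mathcal W$ be the closed convex hull of the vectors $(\sum_i|a_{ij}v_i(y)|)_j$ with $\|y\|=1$. Each $w\in\mathcal W$ satisfies $\sum_jw_j|u_j(x)|\le K$ for all unit $x$. In view of the deleted columns, $\mathcal W$ is compact. By (9) and Fan's theorem, a single linear lift satisfies

$$\sum_{i,j}|a_{ij}|\,\|\xi_j\|\,|v_i(y)|\le2CK\psi(N_c)\qquad\text{for all unit }y. \tag{10}$$

If the chosen primal lifts are already linear, averaging over a Gaussian $x$ gives (10) with right side $K\sqrt{\pi n/2}$.

Apply (9) to $A^\top$ with weights proportional to $\sum_j|a_{ij}|\|\xi_j\|$. We obtain linear dual lifts with

$$\sum_{i,j}|a_{ij}|\|\xi_j\|\|\eta_i\|\le4C^2K\psi(N_c)\psi(N_r).$$

In the linear case, $\psi(N_c)$ is replaced by a constant times $\sqrt n$. By (7) and Lemma 2.3, with $\mathbf u_j=\xi_j$ and $\mathbf v_i=H_n^\top\eta_i$, the left side is at least $\frac n2\log n$. ∎

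Keeping $K$ bounded therefore requires $n^{1+\Omega(1)}$ rows or columns. If the original variables determine the auxiliary ones, it requires $n^{\Omega(\log n)}$ rows. The smallest sufficient size remains open.

## 5 Application to an orthogonal CILP

So far, one pair of spaces had to serve all data. We now let the spaces depend on the data, and we place no topological condition on them.

Let $T=H_2\oplus H_4\oplus H_8\oplus\cdots$. For $j$ in the $k$th block, put $\sigma_j=k^{-1}2^{-k/2}$, so that $\sum\sigma_j^2<\infty$. Draw all $\bar x_j$ and $c_j$ independently and uniformly from $[0,\sigma_j]$, and set $b=T\bar x$.

This program is very well behaved. Its matrix is orthogonal, and each row and column has finitely many nonzeros. Its only feasible point is $\bar x$. The price vector $\bar y=Tc\in\ell_2$ is dual feasible and has the same value. Almost surely, the truncations at block boundaries have unique primal and dual optimal solutions, namely the restrictions of $\bar x$ and $\bar y$.

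Call $A$ *nonsingular* if $Au=0$ and $A^\top v=0$ have no nonzero solutions. The matrix $T$ is nonsingular. So is every explicit reformulation of it, since eliminating the auxiliary variables or prices involves only finite sums.

**Theorem 5.1. Failure for All Spaces:** Fix a nonsingular reformulation $A$ of this $T$ with linear lifts. With probability one, no spaces $X,Y$ satisfying H1–H5 contain feasible solutions of $(P_A)$ and $(D_A)$ with equal objective values.

*Proof.* Suppose $u,v$ are such solutions. Nonsingularity gives $u=u(\bar x)$. By H5 we may interchange sums, so equality of the values gives

$$\sum_{j\in\Lambda}\bar x_j\big(c_j-(A^\top v)_j\big)=0.$$

Almost surely every $\bar x_j$ is positive. Then $A^\top v=c^0$, and nonsingularity gives $v=v(\bar y)$. It therefore suffices to show that $S_A(u(\bar x),v(\bar y))=\infty$ almost surely.

Otherwise this sum is bounded on an event $\mathcal E$ of probability $\rho>0$. Let $\Delta=\operatorname{diag}(\sigma_j)$.

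Ball's theorem [4] states that a finite sum $\sum\alpha_j\theta_j$ of independent uniform $[0,1]$ variables has density at most $\sqrt2/\|\alpha\|$. Conditioning on the tail and passing to the limit gives, for $\xi\in\ell_2$,

$$\mathbb P\big(|\langle\xi,\bar x\rangle|<\delta\|\Delta\xi\|\big)\le2\sqrt2\,\delta.$$

The same bound holds for $\langle\eta,\bar y\rangle=\langle T^\top\eta,c\rangle$, because $\|\Delta T^\top\eta\|=\|\Delta\eta\|$. With $\delta=\rho/12$, the two exceptional events have total probability at most $\rho/2$. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|u_j(\bar x)v_i(\bar y)|\big]\ge\tfrac12\rho\,\delta^2\|\Delta\xi_j\|\|\Delta\eta_i\|.$$

Multiplying by $|a_{ij}|$ and summing shows that $\sum|a_{ij}|\|\Delta\xi_j\|\|\Delta\eta_i\|<\infty$.

Let $\Delta_m$ be $\Delta$ followed by restriction to the first $m$ blocks. Apply Lemma 2.3 to the Kalton–Peck twist, with $\mathbf u_j=\Delta_m\xi_j$ and $\mathbf v_i=\Delta_mT^\top\eta_i$. By (7), the last sum is at least

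$$\sum_{k=1}^mk^{-2}2^{-k}\cdot\frac{2^k}2\log2^k=\frac{\log2}2\sum_{k=1}^m\frac1k.$$

This is unbounded in $m$, a contradiction. ∎

The strong duality conclusions of Theorems 2.2, 2.3 and 3.2 in [9] all involve a feasible pair with equal values in spaces satisfying H1–H5. Almost surely, none of them applies to this program in the formulation $A$.

## 6 Application to planning with distributed lags

Suppose that the indices are time periods, so that $t_{ij}$ is the effect in period $i$ of a decision in period $j$. Let $\beta(1)\ge\beta(2)\ge\cdots$ tend to zero. Let $\mathcal T(\beta)$ consist of the bounded $T$ such that, for each $r\ge1$, some matrix $B_r$ vanishing for $|i-j|\ge r$ satisfies $\|T-B_r\|\le\beta(r)$. Thus $\beta$ bounds the error made by a model with short lags.

The first part of the next theorem is the matrix form of Bernstein's classical theorem on absolutely convergent Fourier series [11]. We include it for comparison.

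**Theorem 6.1. Sharp Lag Threshold:**

1. Every $T\in\mathcal T(\beta)$ satisfies H5 on $\ell_2\times\ell_2$ as written if and only if $\sum_r\beta(r)/\sqrt r<\infty$.
2. If $\sum_r\beta(r)/r<\infty$, every $T\in\mathcal T(\beta)$ has an admissible explicit reformulation.
3. If $\sum_r\beta(r)/r=\infty$, some lower triangular Toeplitz matrix in $\mathcal T(\beta)$ has no admissible reformulation satisfying R1 or R2.

*Proof.* For $h$ a power of two, the Rudin–Shapiro signs $\epsilon_0,\dots,\epsilon_{h-1}$ satisfy $|\sum\epsilon_lz^l|\le\sqrt{2h}$ for $|z|=1$ [19]. Put $k_h(2h+l)=\epsilon_l/\sqrt{2h}$ for $0\le l<h$, and put $k_h=0$ elsewhere. Convolution with $k_h$ has norm at most one. This remains true when all its lags are multiplied by a positive integer.

For the first claim, a matrix $B$ vanishing for $|i-j|\ge r$ has absolute row and column sums at most $\sqrt{2r}\|B\|$. Hence $\||B|\|\le\sqrt{2r}\|B\|$. Applying this to $B_{2^{m+1}}-B_{2^m}$ and summing proves sufficiency.

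For necessity, use the Toeplitz matrix with kernel $\sum_{m\ge0}(\beta(2^{m+2})-\beta(2^{m+3}))k_{2^m}$. It belongs to $\mathcal T(\beta)$. The summands have disjoint supports, so the kernel is not summable when $\sum2^{m/2}\beta(2^m)=\infty$. Then $|T|$ is unbounded.

For the second claim, let $r_m=2^{2^m}$. Two applications of Cauchy's condensation test give

$$\sum_r\beta(r)/r<\infty\iff\sum_m2^m\beta(r_m)<\infty. \tag{11}$$

If $B$ vanishes for $|i-j|\ge r$, it has the decomposition (5) with blocks of length $r$ and no remainder. Theorem 4.1 and the Cauchy–Schwarz inequality give $\tau(B)\le15(2+\lceil\log_2r\rceil)\|B\|$. Each value of $\Gamma_T$ involves finitely many entries, so we may sum over a norm-convergent series. Thus

$$\tau(T)\le\tau(B_{r_1})+\sum_{m\ge1}30(2+2^{m+1})\beta(r_m)<\infty,$$

and Theorem 3.2 applies.

For the third claim, we first build an array for one kernel $k_h$. Let $e_0,\dots,e_{h-1}$ be the basis of $\mathbb R^h$. Define

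$$\mathbf w^h_j=\frac{e_j}{\sqrt{2h}}\quad(0\le j<h),\qquad\mathbf w^h_i=\frac1{\sqrt h}\sum_{j=0}^{h-1}k_h(i-j)e_j\quad(2h\le i<4h),$$

and let the other entries be zero. Each of the two groups has squared norm $1/2$. The kernel connects only the first group to the second.

Let $n_i$ count the indices $0\le j<h$ with $k_h(i-j)\ne0$. Then $\sum n_i=h^2$, and at most $2h$ of the $n_i$ are nonzero. By (6) and Jensen's inequality,

$$\gamma_h:=\sum_{i,j}k_h(i-j)\,\omega(\mathbf w^h_j,\mathbf w^h_i)=\frac1{4\sqrt2\,h^2}\sum_in_i\log n_i\ge\frac{\log(h/2)}{4\sqrt2}. \tag{12}$$

We now place these kernels on separate time scales. Let $D_1=1$ and $D_{m+1}=8r_mD_m$. Then $\log_2D_m=2^m+3m-5$, so $D_m\le r_{m+1}$. Let $C_m$ be the lower triangular Toeplitz matrix with coefficient $k_{r_m}(l)$ at lag $lD_m$. Its norm is at most one, and its lags are less than $D_{m+1}$. Define

$$T=\sum_{m\ge1}\lambda_mC_m,\qquad\lambda_m=\beta(D_{m+1})-\beta(D_{m+2}).$$

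If $D_m\le r<D_{m+1}$, the first $m-1$ terms have lags less than $r$. The rest have total norm at most $\beta(D_{m+1})\le\beta(r)$. So $T\in\mathcal T(\beta)$. Also, by (11),

$$2\sum_m2^m\lambda_m\ge\sum_m2^m\beta(D_{m+1})\ge\sum_m2^m\beta(r_{m+2})=\infty. \tag{13}$$

Fix $N$. For $j=1+\sum_{m\le N}j_mD_m$ with digits $0\le j_m<4r_m$, put

$$\mathbf x_j=\mathbf w^{r_1}_{j_1}\otimes\cdots\otimes\mathbf w^{r_N}_{j_N}.$$

Put $\mathbf x_j=0$ for all other $j$. Then $\|\mathbf x\|=1$.

A lag of $C_m$ adds less than $3r_m$ to the $m$th digit, whose base is $8r_m$. No carry occurs, so the other digits are unchanged. The tensor identity in (6) therefore gives $\Gamma_{C_m}(\mathbf x,\mathbf x)=\gamma_{r_m}$ for $m\le N$. For $m>N$, the lags are longer than the support of $\mathbf x$, and the contribution is zero. By (12),

$$\tau(T)\ge\sum_{m\le N}\lambda_m\gamma_{r_m}\ge\frac{\log2}{4\sqrt2}\sum_{m\le N}(2^m-1)\lambda_m.$$

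By (13), $\tau(T)=\infty$. Theorem 3.2 completes the proof. ∎

For example, as written, H5 is guaranteed by $\beta(r)=r^{-\alpha}$ only when $\alpha>1/2$. After explicit reformulation, every $\alpha>0$ suffices, and so does $\beta(r)=(\log(r+1))^{-1-\varepsilon}$ for every $\varepsilon>0$. At $\beta(r)=1/\log(r+1)$, even a causal, time-invariant technology can have no admissible reformulation satisfying R1 or R2.
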